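# From Neurons to Wedge Products: Sharp Sample Sizes for Polishing ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pilanci described optimal ReLU neurons by wedge products of training samples, and proposed to *polish* a trained neuron by replacing it with the wedge product of the samples nearest to its breakplane. We ask how far a neuron must move to become a wedge product, and whether polishing moves it only that far. For $n$ Gaussian samples in $d$ dimensions, we show that polishing has a threshold at $n\asymp d^{3/2}$. Below it, the polished neuron is asymptotically orthogonal to the original. This holds for every training procedure whose output carries a small amount of noise. Yet $n\gg d$ samples suffice: the largest angle between any neuron and the wedge dictionary is

$$\Big(\frac{\sqrt\pi}{2}+o(1)\Big)\frac dn\,\frac{\log(n/d)}{\sqrt{\log\log(n/d)}}.$$

A sequential form of polishing attains this bound, including its constant, in polynomial time.

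## 1 Introduction

A wedge neuron is a ReLU unit whose weight vector is the Hodge dual of the wedge product of $d-1$ training samples. It can be described by listing these samples, which makes it attractive for interpretation. Gradient methods return arbitrary weight vectors, so a trained neuron has to be rounded to a wedge neuron before it can be read in this way. The resulting list says something about the trained neuron only if the rounding error is small. In this paper we determine the error of the existing rounding procedure, the smallest error possible, and a way to achieve it.

### 1.1 Prior work

Building on convex formulations of two-layer networks [2], Pilanci [1] showed that wedge neurons suffice for optimality under $\ell_1$ regularization, and for near-optimality under weight decay when the data are dispersed. The same paper introduced polishing and evaluated it experimentally. Later work sampled wedge neurons at random [3] and extended the dictionary to deeper networks [4]. To our knowledge, the error of polishing has not been analyzed.

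The available bounds on the distance to the dictionary come from the maximum chamber diameter $\mathscr D(X)$ of the arrangement $\{x_i^\perp\}$, since the vertices of each chamber are wedge neurons. For Gaussian data, [1] gives $\mathscr D(X)\le9(d/n)^{1/4}$. The best bound we know is $O(\frac dn\log\frac nd)$, which follows from the $\epsilon$-net theorem [5] and is familiar in one-bit sensing [6, 7]. The cell containing a fixed point is studied in high dimension in [8]. We show that the worst-case distance has strictly smaller order than this bound, and we find its constant.

Several of our tools are borrowed. The instability of square Gaussian systems is the interpolation peak of least squares [9]. Moving to a vertex while freezing tight constraints is standard in rounding [16]. Our analysis of that walk uses the statistically equivalent blocks of Tukey and Fraser [10, 11], which are related to stable sample compression [12]. We control dependence on the data through mutual information, as in [13]. The second moment argument is of the kind used for symmetric perceptrons [15].

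### 1.2 Summary of results

**Polishing can erase a neuron.** The angle $\theta$ between a neuron and its polished version satisfies $\tan\theta\asymp d^{3/2}/n$, with an explicit limit law (Theorem 1). The same law holds for arbitrarily trained neurons with biases, after a perturbation of size $(d/n)\,\mathrm{polylog}(n)$ (Theorem 2).

**Samples should be selected one at a time.** Updating the neuron after each selection reduces the expected angle for a fixed neuron to at most $\frac\pi2\frac{d-1}{n+1}$. With high probability, no wedge neuron lies within $(1-o(1))\frac{d}{en}$ (Theorem 3).

**The worst case has a sharp answer.** We determine the covering radius of the wedge dictionary and attain it with fewer than $\log(n/d)$ restarts of the sequential method (Theorem 4). This guarantee holds for all neurons simultaneously.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\angle$ for the angle between vectors, and $\varphi$ for the standard normal density. The variable $g$ is standard normal, and $\chi_k$ is the norm of a standard Gaussian vector in $\mathbb R^k$. Stochastic domination is written $\preceq$. We set $L=\log(n/d)$. All limits are taken in the regime

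$$d\to\infty,\qquad n/d\to\infty,\qquad \log n=o(d),$$

and "with high probability" means with probability tending to one.

## 2 Setting and Methodology

### 2.1 Wedge neurons

The samples $x_1,\dots,x_n$, with $n\ge d\ge2$, form the rows of $X$. They are independent $\mathcal N(0,I_d)$ vectors unless stated otherwise. The *wedge dictionary* $\mathcal W$ consists of the unit vectors

$$\pm\frac{\star(x_{j_1}\wedge\cdots\wedge x_{j_{d-1}})}{\|x_{j_1}\wedge\cdots\wedge x_{j_{d-1}}\|},$$

that is, the unit normals of hyperplanes spanned by $d-1$ samples. The distance of a neuron to the dictionary and the *covering radius* are

$$\Delta(w)=\min_{v\in\mathcal W}\angle(w,v),\qquad R(X)=\max_{\|w\|=1}\Delta(w).$$

### 2.2 Polishing

Given a unit vector $w$, the procedure of [1] selects the $d-1$ samples with the smallest $|x_i^Tw|$ and returns their wedge neuron. For a biased neuron $(x^Tw-\beta)_+$, it selects the $d$ samples with the smallest $|x_i^Tw-\beta|$ and returns the affine hyperplane through them. In both cases we write $S$ for the selected indices, and $\theta\in[0,\pi/2]$ for the angle between $w$ and the normal line of the new hyperplane.

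### 2.3 Sequential polishing

We propose the following alternative. Set $v_0=w$, and for $k=0,\dots,d-2$:

1. Let $P_kx$ be the rejection of $x$ from the blade $w\wedge x_{i_1}\wedge\cdots\wedge x_{i_k}$. Thus $P_k$ projects onto the orthogonal complement of these $k+1$ vectors.
2. Put $T_k(x)=|x^Tv_k|/\|P_kx\|$, with $T_k(x)=\infty$ if $P_kx=0$. Select a sample $x_{i_{k+1}}$ minimizing $T_k$, and call the minimum $s_k$.
3. With $x=x_{i_{k+1}}$, set $v_{k+1}=v_k-(x^Tv_k)\,P_kx/\|P_kx\|^2$.

Each step makes the neuron vanish on one more sample and keeps the earlier zeros. Hence $\hat w=v_{d-1}/\|v_{d-1}\|$ belongs to $\mathcal W$.

## 3 Theoretical Results

Proofs are given in the Appendix.

### 3.1 Polishing a fixed neuron

We begin with a neuron that is independent of the samples used to polish it. Define

$$\tau(\beta)=\frac{d^{3/2}}{\sqrt{12}\,n\,\varphi(\beta)}.$$

**Theorem 1.** *Fix a unit vector $w$ and a bias $\beta$, and let $t_i=x_i^Tw$. Put $b=(t_i)_{i\in S}$ for a bias-free neuron, and $b=(t_i-\bar t_S)_{i\in S}$ for a biased one, where $\bar t_S$ is the mean over $S$. For all $n\ge d$,*

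$$\tan\theta\ \overset{d}{=}\ \frac{\|b\|}{|g|},$$

*where $g$ is independent of $b$. The displacement of the neuron has a uniformly random direction in $w^\perp$. Moreover, $\tan\theta/\tau(\beta)$ converges in distribution to $1/|g|$, with $\beta=0$ in the bias-free case.*

Thus $\theta\to0$ in probability if and only if $n/d^{3/2}\to\infty$, and $\theta\to\pi/2$ if and only if $n/d^{3/2}\to0$.

*Remark.* Each selected sample has preactivation $O(d/n)$. Setting all of them to zero requires solving a square linear system, which amplifies the displacement by $\sqrt d$. For $d\ll n\ll d^{3/2}$, every chamber has vanishing diameter, and polishing nevertheless rotates the neuron by almost $90^\circ$.

### 3.2 Polishing a trained neuron

Training creates dependence between the neuron and the samples. Some condition is then necessary, because an exact wedge neuron is a fixed point of polishing. It is enough that the weights carry a little noise.

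**Theorem 2.** *Let $(w^0,\beta^0)$ have an arbitrary joint distribution with $X$, where $\|w^0\|=1$ and $|\beta^0|$ is bounded by a constant $B$. Let*

$$w=\frac{w^0+\rho\,\xi/\sqrt d}{\|w^0+\rho\,\xi/\sqrt d\|},\qquad\beta=\beta^0+\rho\,U,\qquad\frac dn\log^{10}n\le\rho\le1,$$

*where $\xi\sim\mathcal N(0,I_d)$ and $U\sim\mathrm{Unif}[-1,1]$ are independent of each other and of everything else. If $(w,\beta)$ is polished on $X$, then $\tan\theta/\tau(\beta)$ converges in distribution to $1/|g|$.*

*Remark.* Nothing is assumed about the labels, the loss, the optimizer or the other layers. For example, take $n=d^{5/4}$ and $\rho=d^{-1/5}$. The noise changes the trained neuron by $o(1)$, and polishing then makes it asymptotically orthogonal to $w^0$.

### 3.3 Sequential polishing

**Theorem 3.** *Let the samples be drawn independently from any distribution $\mu$ with a density. Fix a unit vector $w$, and let $Y\sim\mathrm{Beta}(d-1,n-d+2)$.*

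*(a) No training activation is reversed: $(x_i^Tw)(x_i^T\hat w)\ge0$ for all $i$.*

*(b) On new inputs, $\mu\{x:(x^Tw)(x^T\hat w)<0\}\preceq Y$.*

*(c) If $\mu=\mathcal N(0,I_d)$, then $\angle(w,\hat w)\preceq\frac\pi2Y$. In this case, for every $\eta\in(0,1)$,*

$$\mathbb E\,\angle(w,\hat w)\le\frac\pi2\cdot\frac{d-1}{n+1},\qquad \mathbb P\Big(\Delta(w)\le\eta\,\frac{d-1}{en}\Big)\le\eta^{d-1}.$$

For a fixed neuron, sequential polishing is therefore within a factor $\pi e/2+o(1)$ of exhaustive search, with high probability. For $d=2$ the bound on the expectation is an equality.

*Remark.* Parts (a) and (b) extend to biased neurons, with $d+1$ in place of $d$. Indeed, the algorithm is unchanged if each vector $(x_i,1)$ is multiplied by an independent Gaussian scalar, and the resulting vectors have a density. Part (a) is deterministic, so it also holds for trained neurons.

### 3.4 The covering radius of the wedge dictionary

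A neuron chosen after seeing the data can be much farther than $d/n$ from the dictionary. Put

$$r_*=\frac{\sqrt\pi}{2}\cdot\frac{dL}{n\sqrt{\log L}},\qquad N=\Big\lfloor\frac L{\log L}\Big\rfloor.$$

For fixed $\epsilon\in(0,1/10)$, define *restarted polishing* as follows.

1. Round the unit input vector to the lattice $(\sqrt d/n)\mathbb Z^d$ and normalize it, obtaining $u$.
2. Choose orthonormal vectors $f_1,\dots,f_N\perp u$ by a rule that does not use $X$.
3. Run sequential polishing from each direction $u+(1+4\epsilon)r_*f_j$, and return the output closest to the input.

**Theorem 4.** *We have $R(X)/r_*\to1$ in probability. With high probability, simultaneously for all unit vectors $w$, restarted polishing returns a wedge neuron within angle $(1+6\epsilon)r_*$ of $w$.*

*Remark.* The lower bound comes from neurons whose breakplane is surrounded by an empty slab. A slab of probability about $dL/n$ can be empty. An angular step of size $r$ brings enough samples to the breakplane once $r\sqrt{2\log L}$ exceeds the half-width of the slab. This explains both the iterated logarithm and the constant.

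*Remark.* Apply restarted polishing to each neuron of $F(x)=\sum_j\alpha_j(x^Tw_j)_+$, where $\|w_j\|=1$. The width and the weight decay penalty do not change. Since ReLU is 1-Lipschitz, $F$ moves by at most $(1+6\epsilon)r_*\sum_j|\alpha_j|$ in $L^2(\mathcal N(0,I_d))$, without any retraining.

## 4 Discussion

**Computational complexity:** A sequential step updates $x_i^Tv_k$ and $\|P_kx_i\|^2$ for all samples with one matrix-vector product. A run costs $O(nd^2)$ arithmetic operations, and restarted polishing costs $O(nd^2L)$.

**Interpretability:** Below the $d^{3/2}$ threshold, the samples chosen by ordinary polishing describe a neuron nearly orthogonal to the one being explained. A fully connected layer on two CIFAR classes has $d=3072$ and $n=10^4$. For Gaussian data of this size, the limit law predicts a median rotation of about $87^\circ$. This is compatible with the accuracy gains reported in [1], because those experiments retrain the following layers. Small convolutional filters lie far above the threshold.

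**Open questions:** For a fixed neuron we only locate $n\Delta(w)/d$ between $1/e$ and $\pi/2$, and its limit remains unknown. The sharp laws are proved for Gaussian inputs, so they concern the first layer. It would be useful to extend them to the inputs of hidden layers.

## Appendix: Mathematical Proofs

### A.1 Two lemmas

The first lemma is a classical fact about Wishart matrices.

**Lemma 5.** *Let $A$ be a $j\times m$ standard Gaussian matrix with $j\le m$, and fix a nonzero $b\in\mathbb R^j$. The minimum-norm solution of $A\delta=b$ has a uniformly random direction, and its norm is distributed as $\|b\|/\chi_{m-j+1}$.*

*Proof.* By left rotation invariance, take $b=\|b\|e_1$. The solution is then $\|b\|\,y/\|y\|^2$, where $y$ is the rejection of the first row from the other $j-1$ rows. Here $\|y\|\sim\chi_{m-j+1}$. Right rotation invariance gives the claim on the direction. ∎

The second adapts the block argument of [10, 11] to several runs on the same data.

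**Lemma 6.** *Let $\mu$ have a density, and run sequential polishing from $N$ fixed directions. Let $\mathcal R$ be the union of the sets $\{x:T_k(x)\le s_k\}$ over all steps of all runs.*

*(i) If the input and output of some run have opposite signs at $x$, then $x\in\mathcal R$.*

*(ii) If $N=1$, then $\mu(\mathcal R)\sim\mathrm{Beta}(d-1,n-d+2)$.*

*(iii) If $Nd<n$, then $(n-Nd)\mu(\mathcal R)\preceq\Gamma_{Nd}$, a sum of $Nd$ independent unit exponentials.*

*Proof.* The increment $v_{k+1}-v_k$ lies in the range of $P_k$ and has length $s_k$. Therefore

$$|x^T(v_{k+1}-v_k)|\le s_k\|P_kx\|.\tag{1}$$

The sign at $x$ cannot change in a step with $T_k(x)>s_k$, which proves (i).

Perform the runs in turn, revealing a sample when it is first selected. By induction, given the history, the $n'$ unrevealed samples are independent with law $\mu'$, where $\mu'$ is $\mu$ conditioned on the complement of the region swept so far.

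The next function $T_k$ is determined by the history. It has a continuous distribution under $\mu'$, because its level sets lie in proper quadrics. If $s'$ is its minimum over the unrevealed samples, then $\mu'(T_k>s')$ is the maximum of $n'$ independent uniform variables. We have $s_k\le s'$, with equality when $N=1$. After the step, the remaining unrevealed samples are further conditioned only on $T_k>s_k$, which continues the induction.

For $N=1$, the measure of the complement of $\mathcal R$ is thus a product of independent $\mathrm{Beta}(n-k,1)$ variables, $0\le k\le d-2$. This gives (ii). In general, each step increases minus the logarithm of this measure by an amount conditionally dominated by an exponential variable of rate $n-Nd$. There are fewer than $Nd$ steps, and $\mu(\mathcal R)\le-\log(1-\mu(\mathcal R))$, so (iii) follows. ∎

We also use the following bound for a uniform unit vector $v$ and $\alpha\le\pi/2$:

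$$\mathbb P\big(|v^Tw|\ge\cos\alpha\big)=\frac{\int_0^\alpha\sin^{d-2}\phi\,d\phi}{\int_0^{\pi/2}\sin^{d-2}\phi\,d\phi}\le\sin^{d-1}\alpha.\tag{2}$$

It follows by substituting $\sin\phi=\sin\alpha\sin\psi$ in the numerator.

### A.2 Proof of Theorem 1

Write $x_i=t_iw+a_i$ with $a_i\in w^\perp$. The set $S$ depends only on the $t_i$. Hence the matrix $A$ with rows $(a_i)_{i\in S}$ is standard Gaussian and independent of them.

Write the new normal as $w-\delta$ with $\delta\perp w$, so that $\tan\theta=\|\delta\|$. Without a bias, $\delta$ solves the square system $A\delta=t_S$. With a bias, $t_S-A\delta$ is a constant vector. Equivalently, $HA\delta=Ht_S$, where the rows of $H$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^d$. The matrix $HA$ is square and standard Gaussian, and $\|Ht_S\|=\|b\|$. Lemma 5 gives the exact law in both cases.

An interval of length $cd/n$ within $O(d/n)$ of $\beta$ contains $(c\varphi(\beta)+o_P(1))d$ of the $t_i$. The $j$-th selected value in increasing order is therefore

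$$\beta+\frac{j-d/2+o_P(d)}{n\varphi(\beta)},\tag{3}$$

uniformly in $j$. Summing squares gives $\|b\|/\tau(\beta)\to1$ in probability. ∎

### A.3 Proof of Theorem 2

The noisy neuron carries only $O(d\log n)$ nats of information about $X$. Once the samples are sorted by preactivation, $S$ is a window of consecutive indices in a random position. We show that each sample in this window is close to Gaussian given its predecessors, and then solve the linear system one equation at a time.

We use three standard facts, where $D$ denotes relative entropy.

- The channel $w^0\mapsto w^0+\rho\xi/\sqrt d$ carries at most $\frac d2\log(1+\rho^{-2})$ nats [17].
- For probability laws $P,Q$ and an event $E$, data processing gives
$$P(E)\le\frac{D(P\|Q)+\log2}{\log(1/Q(E))}.\tag{4}$$
- A vector $a$ with law $\nu$ can be coupled with a vector $z$ with standard Gaussian law $\gamma$ so that $\mathbb E\|a-z\|^2\le2D(\nu\|\gamma)$ [14].

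Constants below may depend on $B$.

**Step 1: information.** Partition the line into intervals of length $\rho'=\rho/\log n$, and let $J$ be the one containing $\beta$. Replace $\beta$ by a fresh uniform point of $J$. This changes the law of $(X,w,\beta)$ by at most $\rho'/\rho=o(1)$ in total variation.

Let $P$ be the law of $(X,w,J)$, and let $Q$ be the product of the laws of $X$ and $(w,J)$. Since $J$ takes $O(n)$ values,

$$I:=D(P\|Q)\le Cd\log n.$$

Write $x_i=t_iw+a_i$ and relabel the samples so that $t_1<\dots<t_n$. Then $S=\{s+1,\dots,s+d\}$ for some $s$. Let $\mathcal F$ be generated by $(w,J,t_1,\dots,t_n)$. Under $Q$, given $\mathcal F$, the $a_i$ are independent with the standard Gaussian law $\gamma$ on $w^\perp$. Under $P$, put

$$\kappa_i=\mathbb E\big[D\big(\mathrm{Law}(a_i\mid\mathcal F,a_1,\dots,a_{i-1})\,\|\,\gamma\big)\,\big|\,\mathcal F\big].$$

The chain rule gives $\mathbb E\sum_i\kappa_i\le I$. Given $\mathcal F$, the pair $(\beta,s)$ is independent of the $a_i$.

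**Step 2: the window is regular.** Fix $\eta>0$. Cover $[-B-3,B+3]$ by a fine grid with cells of length $\ell_1=\log^2n/n$, and by a coarse grid with cells of length $\ell_2=\eta d/n$. Call a fine cell defective if it contains no $t_i$. Call a coarse cell defective if its count is not within a factor $1\pm\eta$ of its mean under $Q$.

Under $Q$, any $m$ specified cells of length $\ell$ from one grid are all defective with probability at most $2^me^{-cmn\ell}$, where $c=c(\eta)>0$. To see this, apply Chernoff's bound to the union of those cells that deviate in the majority direction. There are at most $(Cn)^m$ choices of cells, and $n\ell\gg\log n$. Hence the defective cells have total length exceeding $d\log^2n/n$ with $Q$-probability at most $e^{-c'd\log^2n}$. By (4), this event has $P$-probability $o(1)$.

Fix a large constant $C_0$. Call a level $\beta$ *regular* if

- no defective coarse cell lies within $C_0d/n$ of it, and
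- the set of levels selecting the same window has length at most $3\ell_1$.

The levels selecting window $s$ form an interval of length $\frac12(t_{s+1}-t_s)+\frac12(t_{s+d+1}-t_{s+d})$. Each gap occurs in at most two such expressions. Empty fine cells fill at least a third of any gap longer than $3\ell_1$. With high probability, the irregular levels therefore have total length $O_\eta(d\log^2n/n)=o(\rho')$.

Thus $\beta$ is regular with high probability. This remains true if $\eta\to0$ slowly enough, and then (3) holds for regular levels with a uniform error $o(d)$.

Given $\mathcal F$, a particular window is selected by a regular level with probability at most $3\ell_1/\rho'$. For each $j\le d$ it follows that

$$\mathbb E\big[\kappa_{s+j}\,;\ \beta\text{ regular}\big]\le\frac{3\ell_1}{\rho'}\,I\le\kappa:=C(\log d)^{-6}.\tag{5}$$

From now on we work on the event that $\beta$ is regular, renumber the window as $1,\dots,d$, and write $\tau=\tau(\beta)$.

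**Step 3: the first $(1-o(1))d$ equations.** For $j=d-k$, let $\bar a_j$ and $\bar t_j$ be the means of the first $j$ points. The equations

$$(a_i-\bar a_j)^T\delta=t_i-\bar t_j,\qquad i\le j,$$

define an affine subspace of $w^\perp$. It has dimension $k$ almost surely, since $P\ll Q$. Let $\Pi_k$ project onto its direction space, let $\delta_k$ be its point of minimum norm, and let $r_k=\|\delta_k\|$. Then $\Pi_k\delta_k=0$ and $r_0=\tan\theta$.

Set $k_1=\lceil d\sqrt\kappa\rceil$. We claim that, with high probability,

$$r_{k_1}^2=(1+o(1))\frac{\tau^2}{k_1},\qquad \frac{|\bar a_j^T\delta_k|}{r_k}\le\kappa^{1/4},\qquad\|\Pi_k\bar a_j\|\le\kappa^{1/4}\sqrt k\qquad(1\le k\le k_1).\tag{6}$$

Suppose first that the $a_i$ are independent with law $\gamma$. As in A.2, Lemma 5 shows that $r_k^2$ is distributed as $\sum_{i\le j}(t_i-\bar t_j)^2/\chi_{k+1}^2$. At $k=k_1=o(d)$, the numerator is $(1+o(1))\tau^2$ by (3). Also, $\bar a_j$ is Gaussian with covariance $1/j$ times the identity, and is independent of $(\delta_k,\Pi_k)$. Allowing relative error $\kappa^{1/8}$ in $\chi^2_{k_1+1}$, Gaussian tail bounds show that (6) fails with probability at most $e^{-cd\kappa^{3/4}}$.

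For the true law, convexity and the chain rule bound the relative entropy of the window, given $(\mathcal F,\beta)$, by the sum of the $\kappa_i$ over the window. By (5), this sum has expectation at most $d\kappa$. Applying (4) conditionally, (6) fails with probability $O(\kappa^{1/4})$.

**Step 4: the remaining equations.** Adding one point gives

$$r_{k-1}^2=r_k^2+\frac{\big((a_{j+1}-\bar a_j)^T\delta_k-(t_{j+1}-\bar t_j)\big)^2}{\|\Pi_k(a_{j+1}-\bar a_j)\|^2}.\tag{7}$$

Apply the transport inequality successively to the conditional laws in Step 1. This gives $a_i=z_i+e_i$, where $z_i$ is standard Gaussian given $(\mathcal F,\beta)$ and all earlier variables. By (5), $\mathbb E\|e_i\|^2\le2\kappa$ at each position in the window. The variables

$$N_k=z_{j+1}^T\delta_k/r_k\sim\mathcal N(0,1),\qquad G_k=\|\Pi_kz_{j+1}\|\sim\chi_k\qquad(1\le k\le k_1)$$

are mutually independent.

By (3) and (6), $|t_{j+1}-\bar t_j|\le C\tau/\sqrt d\le C'\kappa^{1/4}r_k$, since $r_k\ge r_{k_1}$. So (7) becomes

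$$\frac{r_{k-1}^2}{r_k^2}=1+\frac{(N_k+\varepsilon_k)^2}{(G_k+\sqrt k\,\varepsilon_k')^2},\qquad|\varepsilon_k|\le C\kappa^{1/4}+\|e_{j+1}\|,\quad|\varepsilon_k'|\le\kappa^{1/4}+\frac{\|e_{j+1}\|}{\sqrt k}.$$

Fix a large $M$. Since $\mathbb P(G_k<\sqrt k/M)\le(e/M^2)^{k/2}$, we have $G_k\ge\sqrt k/M$ for all $k$, except with probability $O(1/M)$. By Markov's inequality, $|\varepsilon_k'|\le1/(2M)$ for all $k$, except with probability $O(M^2\kappa\log d)$. On these events,

$$\Big|\log\frac{r_0^2}{r_{k_1}^2}-\sum_{k\le k_1}\log\Big(1+\frac{N_k^2}{G_k^2}\Big)\Big|\le C_M\sum_{k\le k_1}\frac{\varepsilon_k^2+|\varepsilon_kN_k|+|\varepsilon_k'|N_k^2}{k}.$$

By Cauchy–Schwarz, the right side has expectation $O_M(\kappa^{1/4}\log d)=o(1)$ on the event (6). Since $M$ is arbitrary, the left side tends to zero in probability.

Finally, let $\Sigma_k=g_1^2+\dots+g_k^2$ for independent standard normals. The ratios $\Sigma_{k+1}/\Sigma_k$ are independent and have the laws of $1+N_k^2/G_k^2$. Hence $\prod_{k\le k_1}(1+N_k^2/G_k^2)$ is distributed as $\Sigma_{k_1+1}/g_1^2$. Since $\Sigma_{k_1+1}/k_1\to1$, (6) shows that $r_0^2/\tau^2$ converges in distribution to $1/g^2$. ∎

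### A.4 Proof of Theorem 3

Every sample has $T_k(x_i)\ge s_k$, so by (1) no step reverses its sign. If $x_i^Tv_k=0$, then either $P_kx_i=0$ or $s_k=0$, and the value stays zero. This proves (a). Part (b) is Lemma 6(i) and (ii).

For (c), fix the run. Let $\mathcal R_k$ be the set of $x$ for which $k$ is the first index with $T_k(x)\le s_k$. For $j\le k$ we have $P_kv_j=0$, and the range of $P_k$ lies in that of $P_j$. The reflection $x\mapsto x-2P_kx$ therefore preserves $T_0,\dots,T_k$. So it preserves $\mathcal R_k$, as well as the Gaussian measure.

For $x\in\mathcal R_k$, write

$$x^Tv_{d-1}=x^Tv_k+x^T(v_{d-1}-v_k).$$

The first term has the sign of $x^Tw$ and is fixed by the reflection. The second term is negated. Hence at most one of $x$ and its reflection has its sign reversed by the run. The Gaussian measure of the reversed points is $\angle(w,\hat w)/\pi$, so

$$\angle(w,\hat w)\le\frac\pi2\,\mu(\mathcal R).$$

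Lemma 6(ii) and $\mathbb EY=(d-1)/(n+1)$ give the upper bounds.

Each of the $\binom n{d-1}\le(en/(d-1))^{d-1}$ wedge lines is uniformly distributed. The lower bound follows from (2) and a union bound. ∎

### A.5 Proof of Theorem 4: upper bound

If all restarts move far, then together they sweep almost all of a wide slab. The next lemma establishes this for arbitrary directions of motion.

**Lemma 7.** *Fix $\epsilon\in(0,1)$. Let $f_1,\dots,f_N$ be orthonormal, let $h_1,\dots,h_N$ be any unit vectors, and let $z$ be standard Gaussian. Suppose that $1\le|t|\le\sqrt{2(1-\epsilon)\log N}$. With probability $1-o(1)$ as $N\to\infty$, there is a $j$ such that $t$ lies strictly between $f_j^Tz$ and $(f_j+\epsilon h_j)^Tz$. The error is uniform in $t$ and in the vectors.*

*Proof.* Put $\eta=(\log N)^{-2}$. Keep each index independently with probability $\eta$. Then discard a kept index $j$ if the sum of $(h_j^Tf_l)^2$ over the other kept indices $l$ exceeds $2\eta$. Since $\sum_l(h_j^Tf_l)^2\le1$, Markov's inequality shows that some outcome leaves a set $K$ with $|K|\ge\eta N/2$. Fix this set.

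For $j\in K$, put $Z_j=f_j^Tz$ and decompose

$$h_j^Tz=\alpha_jZ_j+U_j+V_j.$$

Here $U_j$ is a combination of $(Z_l)_{l\in K\setminus\{j\}}$ with variance at most $2\eta$, and the family $(V_j)$ is independent of $(Z_l)_{l\in K}$. A union bound gives $\max_j|U_j|=o(1)$ with high probability.

Fix $\zeta\in(0,1/4)$, and call $j$ good if $|\alpha_jt+V_j|\ge\zeta$. We have $\alpha_j^2+\operatorname{Var}V_j\ge1/2$, so either $\operatorname{Var}V_j\ge1/4$ or $|\alpha_jt|\ge1/2$. In both cases, $j$ fails to be good with probability at most $C\zeta$. At least half of $K$ is therefore good with probability at least $1-2C\zeta$.

Condition on $(V_j)$, and let $\sigma_j$ be the sign of $\alpha_jt+V_j$. The events

$$0<\sigma_j(t-Z_j)<\epsilon\zeta/4$$

are independent. Each has probability at least $\frac{\epsilon\zeta}4\varphi(|t|+1)\ge N^{-1+\epsilon-o(1)}$. If half of $K$ is good, then with high probability one of these events occurs for a good $j$.

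For this $j$ we have $\sigma_jh_j^Tz\ge\zeta-\zeta/4-o(1)\ge\zeta/2$. Hence

$$\sigma_j(Z_j-t)<0<\sigma_j(Z_j+\epsilon h_j^Tz-t).$$

The failure probability is at most $2C\zeta+o(1)$, and $\zeta$ is arbitrary. ∎

Fix one rounded direction $u$, and put $r=(1+4\epsilon)r_*$. The vectors $f_j$ exist because $N\le L=o(d)$.

Suppose that every run moves by an angle greater than $\epsilon r$. Project the arc from the input to the output of run $j$ radially onto the affine plane $u+u^\perp$. Distances in this plane are at least the corresponding angles. The projected arc therefore contains a segment from $u+rf_j$ to $u+r(f_j+\epsilon h_j)$, for some unit vector $h_j\perp u$.

If $x$ has opposite signs at the ends of this segment, it has opposite signs at the ends of the arc. By Lemma 6(i), it lies in $\mathcal R$. Write a new Gaussian point as $x=-rt\,u+z$ with $z\perp u$, and apply Lemma 7 for each $t$. Since $r\sqrt{\log N}\to0$ and $\log N\sim\log L$,

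$$\mu(\mathcal R)\ge(1-o(1))\sqrt{\frac2\pi}\;r\sqrt{2(1-\epsilon)\log N}\ge(1+3\epsilon)\frac{dL}n.$$

We have $Nd=o(n)$ and $Nd=o(dL)$. By Lemma 6(iii) and the bound $\mathbb P(\Gamma_m\ge y)\le(ey/m)^me^{-y}$ for $y\ge m$, this has probability at most

$$\mathbb P\big(\Gamma_{Nd}\ge(1+2\epsilon)dL\big)\le e^{-(1+\epsilon)dL}.$$

Comparing volumes, there are at most $(Cn/d)^d=e^{(1+o(1))dL}$ rounded directions. With high probability, each of them therefore has a run that moves by at most $\epsilon r$.

Rounding moves the input by $O(d/n)=o(r_*)$. The output of the successful run is thus within $o(r_*)+(1+\epsilon)r\le(1+6\epsilon)r_*$ of the input. ∎

### A.6 Proof of Theorem 4: lower bound

Fix a small $\epsilon>0$. Put $q=(1-\epsilon)dL/n$, and define $h$ by $\mathbb P(|g|\le h)=q$. Call a unit vector $w$ *isolated* if $|x_i^Tw|>h$ for every $i$. Let $Z$ be the normalized surface measure of the isolated vectors, so that $\mathbb EZ=(1-q)^n$.

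**Isolated vectors exist.** Take two independent uniform unit vectors, and let $s$ be the sine of their angle. Let $\nu$ be the probability that a sample lies in both of their slabs. Given one projection of the sample, the other is normal with standard deviation $s$. Hence

$$\nu\le q\,\mathbb P(s|g|\le h)\le q^2/s.$$

Also $\nu\le q$. It follows that

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big(\frac{1-2q+\nu}{(1-q)^2}\Big)^n\le\mathbb E\min\Big\{(1-q)^{-n},\ e^{2nq^2(1/s-1)}\Big\}.$$

By (2), $\mathbb P(s\le y)\le y^{d-1}$. Set $s_0=q^{1-\epsilon/2}$. The range $s\le s_0$ contributes at most

$$s_0^{d-1}(1-q)^{-n}=e^{-(\epsilon/2-o(1))dL}=o(1).$$

For $s>s_0$ we have $1/s-1\le s_0^{-1}\log(1/s)$. The integrand is then at most $s^{-a}$, where

$$a=2nq^2/s_0\le2dLq^{\epsilon/2}=o(d).$$

This range contributes at most $\mathbb Es^{-a}\le\frac{d-1}{d-1-a}=1+o(1)$. By Chebyshev's inequality, $Z/\mathbb EZ\to1$ in probability.

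**Most isolated vectors are far from the dictionary.** Put $r=(1-3\epsilon)r_*$ and $\tilde r=\tan r$. Since $h\ge\sqrt{\pi/2}\,q$, we eventually have $h/\tilde r\ge(1+\epsilon)\sqrt{2\log L}$.

Fix $w$ and a set of $d-1$ samples, with preactivation vector $b$. By Lemma 5, given $b$, their wedge line is within angle $r$ of $w$ with probability

$$\mathbb P\big(|g|\ge\|b\|/\tilde r\big)\le e^{-\|b\|^2/2\tilde r^2}.$$

For each coordinate of $b$,

$$\int_{|y|>h}\varphi(y)\,e^{-y^2/2\tilde r^2}\,dy\le\tilde r\,e^{-h^2/2\tilde r^2}\le\tilde r\,L^{-1-\epsilon}.$$

A union bound over the sets, together with $n\tilde r/d\le CL$, gives

$$\mathbb P\big(\Delta(w)\le r\mid w\text{ isolated}\big)\le\binom n{d-1}\Big(\frac{\tilde r\,L^{-1-\epsilon}}{1-q}\Big)^{d-1}\le(C'L^{-\epsilon})^{d-1}=o(1).$$

The isolated vectors with $\Delta(w)\le r$ therefore have expected measure $o(\mathbb EZ)$. Since $Z/\mathbb EZ\to1$, Markov's inequality shows that with high probability some isolated vector has $\Delta(w)>r$. Thus $R(X)>(1-3\epsilon)r_*$. Combining this with A.5 and letting $\epsilon\to0$ completes the proof. ∎
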